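# Incremental Subgradient Methods without Global Growth Conditions: Upper and Lower Complexity Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing a sum of $m$ closed proper convex functions on $\mathbb R^n$, each given by its own oracle for approximate subgradients and separating hyperplanes. We assume that the second differences of the summands add up to $O(\epsilon)$ on one ball of radius $r$ around a nearly optimal point, and that this point and a minimizer lie within a distance $R$ of the starting point. Nothing is assumed about growth elsewhere. Let $\kappa=R/r\ge2$, let $G$ bound the total length of the optimal multipliers, and let $L=\ln(mn\kappa+rG/\epsilon)$. Given $R,r,G,\epsilon$ and oracle errors below a fixed fraction of $\epsilon$, a randomized incremental method finds an $\epsilon$-optimal point with probability at least $0.9$ in $O(\kappa^2+m\min\{\kappa^2,(\kappa L\ln\kappa)^{2/3}\})$ oracle calls. The corresponding bound for Shor's normalized method is $O(m\kappa^2)$. For large $\kappa$ and $n\ge m^2\kappa^{12}$, no randomized method can improve our bound by more than a factor of order $(\ln\kappa)^{2/3}$. In particular, the dependence on $\ln n$ and $\ln G$ is unavoidable.

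**Key words.** nondifferentiable optimization, convex programming, incremental subgradient methods, approximate subgradients, oracle complexity

**AMS subject classifications.** 65K05, 90C25, 90C60

## 1. Introduction

Consider the problem

$$f_*:=\min_{x\in\mathbb R^n}f(x)\quad\text{with}\quad f:=\sum_{i=1}^m f_i,\tag{1.1}$$

where the summands $f_i:\mathbb R^n\to\mathbb R\cup\{\infty\}$ are closed, proper, and convex. Constraints enter through their domains. When called at $x$, the *oracle* of $f_i$ returns either an approximate subgradient $g\in\partial_{\epsilon_i}f_i(x)$ or a *separator*, i.e., a unit vector $g$ with $\langle g,y-x\rangle\le0$ for all $y\in\operatorname{dom}f_i$, and tells which. The answer is a Borel function of $x$. We measure work by the total number of calls.

The normalized subgradient method of Shor [Sho79] has an efficiency estimate that is entirely local [Nes84], [Kiw04, sect. 7.2], [Gri19]. Suppose that

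$$\sup_{|y|\le r}f(x^\circ+y)\le f_*+\epsilon\tag{1.2}$$

for some $x^\circ$ within a distance $R$ of the starting point, and let $\kappa:=R/r$. Then $O(\kappa^2)$ iterations give the accuracy $O(\epsilon)$, however fast $f$ grows elsewhere. Each iteration calls all $m$ oracles.

Incremental methods try to save this factor $m$ by treating one summand at a time. Their estimates in [NeB01] and [Kiw04, sect. 9.4] involve bounds on the subgradients along the whole run. Kiwiel [Kiw04, sect. 1] points out that the scaled stepsizes, which remove such bounds from the ordinary method, do not carry over to the incremental one, and he uses restarts instead. Grimmer [Gri19] meets the same obstacle for stochastic methods, where normalization introduces bias, and his stochastic estimates allow at most quadratic growth.

This paper determines how much of the factor $m$ can be saved under local information alone. Our counterpart of (1.2) is

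$$\sum_{i=1}^m\ \sup_{|y|\le r}\frac{f_i(x^\circ+y)+f_i(x^\circ-y)}2\le f_*+\epsilon .\tag{1.3}$$

This condition restricts only the *nonlinearity* of the summands on one small ball. Their slopes may be large and cancel each other, and their growth outside the ball is arbitrary. Suppose a minimizer also lies within the distance $R$, and let $G$ bound the slopes there (see Assumption 2.1). For $\kappa\ge2$, known $R,r,G,\epsilon$, and small enough oracle errors, Theorem 4.7 shows that

$$O\Big(\kappa^2+m\min\big\{\kappa^2,(\kappa L\ln\kappa)^{2/3}\big\}\Big)\ \text{ calls},\qquad L:=\ln(mn\kappa+rG/\epsilon),\tag{1.4}$$

suffice to find an $\epsilon$-optimal point with probability $0.9$, without function values. For large $\kappa$ and $n\ge m^2\kappa^{12}$, Theorem 5.2 gives the same expression, without $\ln\kappa$, as a lower bound for all randomized methods.

Thus the obstacle noted in [Kiw04] is real: under (1.3), no estimate that holds uniformly in $n$, or uniformly in $G$ in high dimensions, improves on the order $m\kappa^2$ of Shor's method. Once a logarithmic dependence on $n$ and $G$ is allowed, the coefficient of $m$ drops from $\kappa^2$ to about $\kappa^{2/3}$.

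Section 2 collects three elementary lemmas. The method is described in section 3 and analyzed in section 4, which also compares it with earlier work. Section 5 contains the lower bounds.

We write $B_\rho:=\{x:|x|\le\rho\}$ for Euclidean balls and $a_+:=\max\{a,0\}$. The inclusion $g\in\partial_\epsilon h(x)$ means that $h(x)$ is finite and $h(y)\ge h(x)+\langle g,y-x\rangle-\epsilon$ for all $y$. Numerical constants have not been optimized.

## 2. Technical preliminaries

The following assumption is in force in sections 2–4.

**Assumption 2.1.** We know a starting point $x^1$ and numbers $R\ge2r>0$, $\epsilon>0$, $G\ge0$ with the following properties.

(i) The ball $x^1+B_R$ contains a minimizer $x_*$ of $f$ and a point $x^\circ$ satisfying (1.3).

(ii) There are $u_i^*\in\partial f_i(x_*)$ with $\sum_iu_i^*=0$ and $\sum_i|u_i^*|\le G$.

(iii) The oracle errors satisfy $\sum_i\epsilon_i\le\epsilon$.

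By (1.3), $x^\circ$ is interior to all the domains. Hence multipliers $u_i^*$ with zero sum exist [Roc70, Thm. 23.8], and (ii) merely bounds them. Define the *gap functions*

$$h_i(x):=f_i(x)-f_i(x_*)-\langle u_i^*,x-x_*\rangle\ge0,\qquad \hat h_i:=\sup_{x^\circ+B_r}h_i .$$

**Lemma 2.2.** *We have $\sum_ih_i=f-f_*$ and $\sum_i\hat h_i\le2\epsilon$. For $0<a\le1$, Assumption* 2.1(i) *remains valid with $(r,\epsilon)$ replaced by $(ar,a\epsilon)$.*

*Proof.* The first claim follows from $\sum_iu_i^*=0$. For the second, bound $h_i(x^\circ+y)$ by $h_i(x^\circ+y)+h_i(x^\circ-y)$ and use (1.3). For the third, replace $x^\circ$ by $(1-a)x_*+ax^\circ$ and use convexity. ∎

The next lemma will take the place of Lipschitz continuity.

**Lemma 2.3.** *Let $h$ be proper convex, $z\in\mathbb R^n$, $\eta>0$, and let $\xi$ be uniformly distributed on the sphere $|\xi|=s$. Then*

$$\mathbb P\Big(\max\{h(z+\xi),h(z-\xi)\}<\sup_{z+B_\eta}h\Big)\le\eta\sqrt n/s .$$

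*Proof.* Let $C:=\{x:h(x)<\sup_{z+B_\eta}h\}$. If $z+B_\eta$ were contained in $\operatorname{int}C$, then $h$ would be continuous on this ball and would attain its supremum at a point of $C$, which is impossible. Hence there are $y\in z+B_\eta$ and a unit vector $g$ with $\langle g,x-y\rangle\le0$ on $C$. If both points $z\pm\xi$ lie in $C$, then $|\langle g,\xi\rangle|\le\langle g,y-z\rangle\le\eta$. This has probability at most $\eta\sqrt n/s$. Indeed, for $n\le2$ this is immediate, and for $n\ge3$ the density of $\langle g,\xi/s\rangle$ is at most $\sqrt{n/(2\pi)}$. ∎

We also record Shor's estimate for our oracles.

**Lemma 2.4.** *A point $\bar x$ with $f(\bar x)\le f_*+3\epsilon$ can be found in at most $m(\kappa^2+1)$ calls.*

*Proof.* At $x^k$, call all the oracles. Let $g^k$ be a separator if one is returned, and the sum of the answers otherwise. If $g^k=0$, return $x^k$. Otherwise set $\nu_k:=r/|g^k|$ and $x^{k+1}:=x^k-\nu_kg^k$. Testing the oracle inequalities at $x^\circ+\nu_kg^k$ and using Lemma 2.2 gives

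$$|x^{k+1}-x^\circ|^2\le|x^k-x^\circ|^2-r^2-2\nu_k[f(x^k)-f_*-3\epsilon],$$

with the last term absent for separators. After $\lfloor\kappa^2\rfloor+1$ steps, the sum of $\nu_k[f(x^k)-f_*-3\epsilon]$ over the subgradient steps is negative. Return the $\nu_k$-weighted average of those points. ∎

## 3. The method

Throughout sections 3 and 4, $\rho:=10^{-5}r$.

### 3.1. Steps for a single summand

To avoid bias, we do not normalize a step. We split it into pieces of length at most $\rho$ and call the oracle again for each piece.

**Procedure 3.1.** The input is an index $i$, a center $c$, a stepsize $t>0$, and an estimate $u$ of $u_i^*$. Set $w_1:=0$. For $j=1,2,\dots$ do the following.

1. Draw $\xi_j$ uniformly from the sphere of radius $\rho/3$. Call the oracle of $f_i$ at $z_j\pm\xi_j$, where $z_j:=c+w_j$.
2. If a separator $g$ is returned, set $\alpha_j:=0$ and $s_j:=\rho g$. Otherwise let $g$ be the answer farther from $u$ and, with $\rho/0:=\infty$, set
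$$\alpha_j:=\min\Big\{1-\sum_{l<j}\alpha_l,\ \frac{\rho}{t|g-u|}\Big\},\qquad s_j:=\alpha_jt(g-u).$$
3. Set $w_{j+1}:=(1-\alpha_j)w_j-s_j$. If $\sum_{l\le j}\alpha_l=1$, stop and return

$$v:=\sum_js_j,\qquad d:=\sum_j\alpha_jw_j,\qquad \omega:=|v|^2+|d|^2+\rho\sum_j|s_j|.\tag{3.1}$$

For the analysis, let $\hat H_j:=\max_\pm h_i(z_j\pm\xi_j)$ if $\alpha_j>0$, and $\hat H_j:=0$ otherwise. We call $H:=\sum_j\alpha_j\hat H_j$ the *value* of the run.

**Lemma 3.2.** *Let $c=x+o$ with $|o|\le r/2$, and let $\mu:=u-u_i^*$. Procedure* 3.1 *stops after at most $1+\omega/\rho^2$ iterations. Moreover, $\rho\max\{|v|,|d|\}\le\omega$, $H\ge h_i(c+d)$, and*

$$\frac{\omega}{10}+\frac r4|v+t\mu|+t\big[H-\langle\mu,d\rangle-\hat h_i-2\epsilon_i-4\rho|\mu|\big]\le\langle v+t\mu,x-x^\circ\rangle,\tag{3.2}$$

$$\mu+v/t\in\partial_{\epsilon'}h_i(c+d)\quad\text{with}\quad\epsilon':=2\epsilon_i+\rho|\mu|+3\omega/t.\tag{3.3}$$

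*Proof.* Let $s_j^*:=s_j+\alpha_jt\mu$. We claim that for all $y\in\operatorname{dom}f_i$,

$$\alpha_jt[\hat H_j-h_i(y)-2\epsilon_i]\le\langle s_j^*,z_j-y\rangle+\rho(|s_j|+\alpha_jt|\mu|).\tag{3.4}$$

For a separator this follows from its definition. Otherwise suppose, by symmetry, that $g$ was returned at $z_j+\xi_j$. After subtracting $u_i^*$, both answers are $\epsilon_i$-subgradients of $h_i$ of norm at most $\Gamma:=|g-u|+|\mu|$. Hence

$$h_i(z_j+\xi_j)\le h_i(y)+\epsilon_i+\langle g-u_i^*,z_j-y\rangle+\tfrac13\rho\Gamma,$$
$$h_i(z_j-\xi_j)\le h_i(z_j+\xi_j)+\epsilon_i+\tfrac23\rho\Gamma,$$

and (3.4) follows.

Expanding $|w_{j+1}|^2$ and using $2\alpha_j\langle s_j,w_j\rangle\le\frac12\alpha_j^2|w_j|^2+2|s_j|^2$ and $|s_j|\le\rho$, we get

$$2\langle s_j,w_j\rangle\le|w_j|^2-|w_{j+1}|^2-\tfrac12\alpha_j|w_j|^2+3\rho|s_j|.$$

Consider the first $J$ iterations. Define $v,d,\omega,H$ by the partial sums, and let $\ell:=\sum_j|s_j|$ and $\ell^*:=\sum_j|s_j^*|$. We have $|d|^2\le\sum_j\alpha_j|w_j|^2$. Also $v=-w_{J+1}-d$, so $|v|^2\le5|w_{J+1}|^2+\frac54|d|^2$. Therefore

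$$\sum_j\langle s_j,w_j\rangle\le-\tfrac1{10}(|v|^2+|d|^2)+\tfrac32\rho\ell=-\tfrac1{10}\omega+\tfrac85\rho\ell.\tag{3.5}$$

Put $t':=t\sum_j\alpha_j\le t$. Sum (3.4) with $y=x^\circ+o+\frac r2s_j^*/|s_j^*|$, omitting the last term if $s_j^*=0$. By (3.5),

$$tH-t'(\hat h_i+2\epsilon_i)\le\langle v+t'\mu,x-x^\circ\rangle+t\langle\mu,d\rangle-\tfrac1{10}\omega+\tfrac{13}5\rho\ell+\rho t'|\mu|-\tfrac r2\ell^*.$$

Since $\ell\le\ell^*+t'|\mu|$ and $\ell^*\ge|v+t'\mu|$, the last three terms add up to at most $4\rho t'|\mu|-\frac r4|v+t'\mu|$. As $H\ge0$ and $|v|,|d|\le\sqrt\omega$, it follows that $\omega$ is bounded independently of $J$. Every iteration except the last has $|s_j|=\rho$. Hence the procedure stops as claimed. Then $t'=t$, and (3.2) holds.

The bound on $|v|$ and $|d|$ follows from $|v|,|w_j|\le\ell$, and $H\ge h_i(c+d)$ follows from convexity. Finally, summing (3.4) for a fixed $y$ gives

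$$t[H-h_i(y)-2\epsilon_i]\le\langle v+t\mu,c+d-y\rangle-\langle v,d\rangle+\tfrac52\rho\ell+\rho t|\mu|,$$

which yields (3.3). ∎

### 3.2. Epochs

Define

$$\Lambda:=3\ln\frac R\rho,\qquad \bar L:=\ln\Big(mn\frac{R^4}{\rho^4}+\frac{RG}\epsilon\Big),\qquad K:=\Big(\frac{\Lambda\bar LR}{\rho}\Big)^{2/3},$$

$$\sigma:=R/\sqrt K,\qquad\delta:=\rho/\sigma,\qquad\gamma:=\delta/\Lambda .$$

If $K\ge\kappa^2$, we use Lemma 2.4. We therefore assume $K<\kappa^2$ until Theorem 4.7. Then

$$r<\sigma\le R,\qquad \gamma\le\delta<10^{-5},\qquad K=R^2/\sigma^2=\bar L/\gamma\ge10^5\Lambda.\tag{3.6}$$

**Algorithm 3.3.** Set $\beta_1:=\sigma$, $\tau_1:=0$, and $u_i^1:=0$, $q_i^1:=0$, $D_i^1:=0$ for all $i$. Epoch $k=1,2,\dots$ consists of the following steps.

*Step* 1 (*stepsizes*). Set

$$\bar\nu_k:=\frac{\sigma^2}\epsilon\min\{1,\exp(\tau_k-\bar L)\},\qquad\bar u^k:=\sum_iu_i^k,\qquad o_i^k:=-\min\Big\{1,\frac{20\rho}{|D_i^k|}\Big\}D_i^k.$$

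For any $x$ and $i=1\colon m$, let

$$b(x):=\beta_k+|x-x^k|,\qquad \nu(x):=\frac{\sigma\bar\nu_k}{b(x)},\qquad \pi_0(x):=\frac{\nu(x)|\bar u^k|}\rho,$$

$$\pi_i(x):=1+\frac{\sigma\exp q_i^k}{b(x)},\qquad t_i(x):=\frac{\nu(x)}{\pi_i(x)}.$$

To *run $i$ at $x$* means to apply Procedure 3.1 with $c=x+o_i^k$, $t=t_i(x)$, and $u=u_i^k$.

*Step* 2 (*incremental steps*). Starting from $x=x^k$, repeatedly draw one of the actions exit, $0,1,\dots,m$ with probabilities proportional to $1,\pi_0(x),\pi_1(x),\dots,\pi_m(x)$.

- For action $0$, replace $x$ by $x-\rho\bar u^k/(10|\bar u^k|)$.
- For action $i\ge1$, run $i$ at $x$ and replace $x$ by $x-v/10$.
- On exit, set $z^k:=x$ and go to Step 3.

*Step* 3 (*full pass*). Run every $i$ at $z^k$ to get $v_i^k,d_i^k,\omega_i^k$. Let $b_k,\nu_k,\pi_i^k,t_i^k$ be the values of $b,\nu,\pi_i,t_i$ at $z^k$. Set

$$W_k:=\sum_{i=1}^m\pi_i^k\omega_i^k,\qquad\lambda_i^k:=\min\{1,|d_i^k|/b_k\}.$$

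*Step* 4 (*updates*). Set

$$x^{k+1}:=\tfrac12(x^k+z^k),\qquad\beta_{k+1}:=\sigma+\tfrac12b_k+\sqrt{W_k},\qquad\theta_k:=\sigma/\beta_{k+1},$$

$$\tau_{k+1}:=\tau_k+\gamma\theta_k,\qquad u_i^{k+1}:=u_i^k+3\gamma\theta_kv_i^k/t_i^k,\qquad q_i^{k+1}:=(q_i^k-\delta\theta_k)_++\lambda_i^k.$$

Call $k$ an *averaging epoch* if $\tau_k\ge\bar L$. With $a_k:=\min\{1,\exp(2\bar L-\tau_k)\}$, set

$$D_i^{k+1}:=\frac{a_k}{a_{k+1}}\big[D_i^k+\theta_k(o_i^k+d_i^k)\big]$$

in averaging epochs, and $D_i^{k+1}:=0$ in the others.

*Step* 5 (*stopping*). If $\max_iq_i^{k+1}>\Lambda$, stop with failure. Otherwise, if $\tau_{k+1}\ge3\bar L$, stop and return $\bar x:=\sum_l\theta_la_lz^l/\sum_l\theta_la_l$, where both sums range over the averaging epochs.

*Remark* 3.4.

(i) A full pass controls $f_i$ at $z^k+o_i^k+d_i^k$, not at $z^k$. The vector $D_i^k$ accumulates this discrepancy, and the offset $o_i^k$ reduces it. Summands with large discrepancies get larger $q_i^k$, so they are sampled more often, with shorter steps.

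(ii) The clock $\tau_k$ marks three phases. In the first, the stepsize grows while the multipliers are being learned. In the second, the points $z^k$ are averaged. In the third, the weights decay geometrically, which makes the final discrepancies exponentially small in $\bar L$.

(iii) Several ingredients have precedents: control variates refreshed by full passes [JoZ13], their combination with proximal steps [Def16], inner subgradient loops [Lan16], epochs of random length [LeJ17], multiplicative reweighting of constraints [Cla95], and error feedback [SCJ18].

## 4. Efficiency estimates

Let $T\le\infty$ be the number of epochs, and let $\mathbb E_k$ denote expectation given the history before epoch $k$. Let $H_i^k$ be the value of the run of $i$ in Step 3. Put

$$\mu_i^k:=u_i^k-u_i^*,\qquad\tilde\mu_i^k:=\mu_i^k+v_i^k/t_i^k,\qquad M_k:=\sum_i|\mu_i^k|,\qquad\tilde M_k:=\sum_i|\tilde\mu_i^k|,$$

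and $\Delta_k:=|z^k-x^k|$. Unlabeled sums over $i$ range from $1$ to $m$. The definitions give

$$\theta_k\le1,\qquad\theta_k\bar\nu_k\le2\nu_k,\qquad|\bar u^k|\le M_k,\qquad\bar\nu_1M_1\le\sigma.\tag{4.1}$$

### 4.1. Basic estimates

We start with the progress made in one epoch.

**Lemma 4.1.** *For $k\le T$ we have*

$$\mathbb E_k\big[200|x^{k+1}-x^\circ|^2+50\Delta_k^2+Z_k\big]\le200|x^k-x^\circ|^2,$$

*where*

$$Z_k:=W_k+5r\nu_k\tilde M_k+20\nu_k\sum_i\big[H_i^k-\langle\mu_i^k,d_i^k\rangle\big]-80\nu_k\epsilon-81\rho\nu_kM_k.$$

*Proof.* For a step from $x$ to $x^+$, let $X:=100(|x-x^\circ|^2-|x^+-x^\circ|^2)$. For action $i\ge1$ we have $X=20\langle v,x-x^\circ\rangle-|v|^2$. By (3.2), with $\mu=\mu_i^k$ and $t=t_i(x)$,

$$X\ge\omega+5r|v+t\mu|+20t\big[H-\langle\mu,d\rangle-\hat h_i-2\epsilon_i-4\rho|\mu|\big]-20t\langle\mu,x-x^\circ\rangle.\tag{4.2}$$

For action $0$,

$$\pi_0(x)X=20\nu(x)\langle\bar u^k,x-x^\circ\rangle-\rho\nu(x)|\bar u^k|.\tag{4.3}$$

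Let $\phi_i(x)$ be the conditional mean of $X$ when action $i$ is taken at $x$. Then

$$\mathbb E_k\sum_{\text{steps}}X=\mathbb E_k\sum_{i=0}^m\pi_i(z^k)\phi_i(z^k),\tag{4.4}$$

because both sides equal the expected sum of $\sum_{i=0}^m\pi_i(x)\phi_i(x)/(1+\sum_{i=0}^m\pi_i(x))$ over all states $x$ at which an action is drawn.

These sums converge absolutely. Within an epoch the $\pi_i$ and $t_i$ are bounded, so the number of steps has geometric tails. By (4.2), one step increases $|x-x^\circ|$ by at most a constant. By (3.2), $\omega$ and $tH$ are $O(1+|x-x^\circ|^2)$.

The runs in Step 3 have the same conditional laws as the runs that Step 2 would make at $z^k$. Hence we may insert (4.2) and (4.3) in (4.4). Since $\pi_it_i=\nu$ and $\sum_i\mu_i^k=\bar u^k$, the terms that contain $x-x^\circ$ cancel. Using $\sum_i(\hat h_i+2\epsilon_i)\le4\epsilon$ and (4.1), we obtain

$$\mathbb E_k\big[100|z^k-x^\circ|^2+Z_k\big]\le100|x^k-x^\circ|^2 .$$

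It remains to note that $200|x^{k+1}-x^\circ|^2+50\Delta_k^2=100|x^k-x^\circ|^2+100|z^k-x^\circ|^2$. ∎

The difficult terms in $Z_k$ are $\langle\mu_i^k,d_i^k\rangle$. The previous full pass lets us truncate $|d_i^k|$ in them at a multiple of $b_k$.

**Lemma 4.2.** *For $k\le T$ we have*

$$20\nu_k\sum_i\big[H_i^k-\langle\mu_i^k,d_i^k\rangle\big]\ge10\theta_k\bar\nu_k\sum_iH_i^k-\tfrac12W_k-40\nu_k\epsilon-4020\sigma\bar\nu_k\sum_i|\mu_i^k|\lambda_i^k .$$

*Proof.* Fix $i$ and drop the indices $i$ and $k$. We first show that

$$t[\langle\mu,d\rangle-H]\le200t|\mu|b\lambda+2t\epsilon_i+\tfrac1{40}|d|^2.\tag{4.5}$$

If $|d|\le200b$, this follows from $H\ge0$. So let $|d|>200b$, in which case $\lambda=1$. For $k=1$, (4.1) gives $t|\mu|\le\sigma\le b$, and (4.5) follows.

For $k>1$, mark the quantities of epoch $k-1$ by primes. Let $c:=z+o$, $y:=c+d$, and $y':=z'+o'+d'$. Then $\omega'\le W'\le b^2$, and

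$$|y'-c|\le\sqrt{W'}+40\rho+\tfrac12\Delta'+\Delta\le\beta_k+\Delta=b.$$

The vector $\mu$ lies on the segment from $\mu'$ to $\tilde\mu'$. Hence $|\mu-\tilde\mu'|\le b/t'$ and $\rho|\mu'|\le\rho|\mu|+\omega'/t'$. By (3.3) and $h_i(y')\ge0$,

$$H\ge h_i(y)\ge\langle\tilde\mu',y-y'\rangle-2\epsilon_i-\rho|\mu|-4b^2/t'.$$

Since $|y-y'|\le b+|d|$, we obtain

$$\langle\mu,d\rangle-H\le(b+\rho)|\mu|+2\epsilon_i+(b|d|+5b^2)/t'.$$

Now $t=\bar\nu/(b/\sigma+\exp q)$, where $\bar\nu\le\bar\nu'\exp\gamma$, $b\ge b'/2$, and $q\ge q'-\delta$. Thus $t\le3t'$. As $3(b|d|+5b^2)\le|d|^2/40$, (4.5) follows.

Next, let $\vartheta:=b/(2\beta_{k+1})\le1$. Since $|d|\le\beta_{k+1}$, we have $\vartheta|d|\le b\lambda$, so

$$\vartheta t[\langle\mu,d\rangle-H]\le t|\mu|b\lambda-\vartheta tH.$$

Add $1-\vartheta$ times (4.5), multiply by $20\pi_i^k$, and sum over $i$. The claim follows from $\nu_kb_k=\sigma\bar\nu_k$ and $2\vartheta\nu_k=\theta_k\bar\nu_k$. ∎

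The remaining multiplier errors are absorbed by the potential

$$\Psi_k:=4020\,\sigma\bar\nu_k\sum_i|\mu_i^k|(3\Lambda-q_i^k)+82\rho\,\frac{\sigma}{\beta_k}\,\bar\nu_kM_k .$$

For $k\le T+1$ we have $0\le q_i^k\le\Lambda+1\le2\Lambda$, and in particular $\Psi_k\ge0$.

**Lemma 4.3.** *For $k\le T$ we have*

$$\Psi_{k+1}-\Psi_k\le5r\nu_k\tilde M_k-82\rho\nu_kM_k-4020\sigma\bar\nu_k\sum_i|\mu_i^k|\lambda_i^k .$$

*Proof.* Fix $i$, and let $c:=\bar\nu_k|\mu_i^k|$, $\tilde c:=\bar\nu_k|\tilde\mu_i^k|$, $c^+:=\bar\nu_{k+1}|\mu_i^{k+1}|$, and $\theta:=\theta_k$. By Steps 1 and 4,

$$c^+\le\exp(\gamma\theta)\big[(1-3\gamma\theta)c+3\gamma\theta\tilde c\big]\le(1-2\gamma\theta)c+6\gamma\theta\tilde c.\tag{4.6}$$

We have $q_i^k-q_i^{k+1}\le\delta\theta-\lambda_i^k$, $\ \Lambda\le3\Lambda-q_i^{k+1}\le3\Lambda$, and $\gamma\Lambda=\delta$. Therefore

$$\begin{aligned}c^+(3\Lambda-q_i^{k+1})-c(3\Lambda-q_i^k)&=c(q_i^k-q_i^{k+1})+(c^+-c)(3\Lambda-q_i^{k+1})\\&\le-c\lambda_i^k-\delta\theta c+18\delta\theta\tilde c .\end{aligned}$$

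Since $\sigma\delta=\rho$, the first part of $\Psi$ increases by at most

$$4020\,\bar\nu_k\Big[-\sigma\sum_i|\mu_i^k|\lambda_i^k-\rho\theta M_k+18\rho\theta\tilde M_k\Big].$$

By (4.6) and $\nu_k\le\sigma\bar\nu_k/\beta_k$, the second part increases by at most $82\rho\theta\bar\nu_k(M_k+\tilde M_k)-82\rho\nu_kM_k$. In the sum of these two bounds, the coefficient of $\rho\theta\bar\nu_kM_k$ is negative. By (4.1), the coefficient of $\tilde M_k$ is $72442\rho\theta\bar\nu_k\le5r\nu_k$. ∎

Together, the three lemmas bound a single quantity that controls both work and accuracy.

**Proposition 4.4.** *Let*

$$Y:=\sum_{k\le T}Y_k,\qquad Y_k:=W_k+\Delta_k^2+\theta_k\bar\nu_k\sum_iH_i^k+\rho\nu_kM_k .$$

*Then $\mathbb EY\le2000R^2$.*

*Proof.* Let $V_k:=200|x^k-x^\circ|^2+\Psi_k\ge0$. Lemmas 4.1–4.3 and $\nu_k\epsilon\le\sigma^3/\beta_k$ give

$$\mathbb E_k\big[V_{k+1}+\tfrac12Y_k\big]\le V_k+120\sigma^3/\beta_k\qquad(k\le T).$$

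By Step 5, $\sum_{k\le T}\sigma/\beta_k=1+\sum_{k<T}\theta_k\le1+3K\le4K$. By (4.1) and (3.6), $\Psi_1\le13000\Lambda\sigma^2\le R^2$. Summing over $k$ yields $\frac12\mathbb EY\le201R^2+480R^2$. ∎

### 4.2. Work and discrepancies

**Lemma 4.5.** (i) $T\le24K+Y/\sigma^2$.

(ii) *If $Y\le40000R^2$, the algorithm does not stop with failure.*

(iii) *The expected number of calls is at most $40000(mK+R^2/\rho^2)$.*

*Proof.* (i) Fix a finite $k\le T$. Summing $\beta_{l+1}=\sigma+\frac12\beta_l+\frac12\Delta_l+\sqrt{W_l}$ gives

$$\sum_{l\le k}\beta_{l+1}\le(2k+1)\sigma+\sum_{l\le k}\big(\Delta_l+2\sqrt{W_l}\big)\le5k\sigma+Y/\sigma.$$

By the Cauchy–Schwarz inequality,

$$k^2\le\sum_{l\le k}\theta_l\sum_{l\le k}\theta_l^{-1}\le4K(5k+Y/\sigma^2).$$

Hence $k\le Y/\sigma^2$ or $k\le24K$.

(ii) Let $P_k:=\sum_i(\exp q_i^k-1)$, so that $P_1=0$. We have $\exp\lambda\le1+2\lambda$ on $[0,1]$, and

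$$\lambda_i^k\exp q_i^k\le\pi_i^k|d_i^k|/\sigma\le\pi_i^k\omega_i^k/(\rho\sigma).$$

Hence $P_{k+1}\le\exp(-\delta\theta_k)P_k+2W_k/(\rho\sigma)$, and so $(1+\delta\theta_k)P_{k+1}\le P_k+4W_k/(\rho\sigma)$. Summation gives

$$\max_{k\le T}P_{k+1}\le\frac{4Y}{\rho\sigma},\qquad\sum_{k\le T}\theta_kP_{k+1}\le\frac{4Y}{\rho^2}.\tag{4.7}$$

If $Y\le40000R^2$, the first bound and (3.6) give $\exp q_i^{k+1}\le1+2R^2/\rho^2\le\exp\Lambda$.

(iii) A run makes at most $2(1+\omega/\rho^2)$ calls. Identity (4.4) holds equally for this quantity in place of $X$, and $\pi_i^k\ge1$. Hence each of Steps 2 and 3 costs at most $2\mathbb E_k[\sum_i\pi_i^k+W_k/\rho^2]$ calls in expectation. Also $\sum_i\pi_i^k\le2m+\theta_{k-1}P_k$, where $\theta_0:=1$. By (4.7), the expected total is at most $8m\,\mathbb ET+20\,\mathbb EY/\rho^2$. Now use (i) and Proposition 4.4. ∎

**Lemma 4.6.** *Suppose the algorithm returns $\bar x$. With sums over the averaging epochs, let*

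$$A:=\sum_k\theta_ka_k,\qquad\bar y_i:=\frac1A\sum_k\theta_ka_k(z^k+o_i^k+d_i^k).$$

*Then $A\ge K/2$, and $|\bar y_i-\bar x|\le\eta:=\rho\exp(-\bar L)$ for all $i$.*

*Proof.* The epochs with $\bar L\le\tau_k<2\bar L$ have $a_k=1$ and contribute at least $(\bar L-\gamma)/\gamma\ge K/2$ to $A$.

We show by induction that $|D_i^k|\le4\sigma(q_i^k+1)$. Only averaging epochs need attention. Note that $a_k/a_{k+1}\le1+2\gamma\theta_k\le2$. Also $\theta_k|d_i^k|\le2\sigma\lambda_i^k$, because $\beta_{k+1}\ge\max\{b_k/2,|d_i^k|\}$.

If $|D_i^k|\le20\rho$, then $|D_i^{k+1}|\le40\rho+4\sigma\lambda_i^k\le4\sigma(q_i^{k+1}+1)$.

Otherwise $|D_i^k+\theta_ko_i^k|=|D_i^k|-20\rho\theta_k$. Since $q_i^k\le\Lambda$, the induction hypothesis gives $2\gamma|D_i^k|\le16\rho$. Hence

$$|D_i^{k+1}|\le|D_i^k|-4\rho\theta_k+4\sigma\lambda_i^k\le4\sigma(q_i^k-\delta\theta_k+\lambda_i^k+1)\le4\sigma(q_i^{k+1}+1).$$

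Finally, $\bar y_i-\bar x=a_{T+1}D_i^{T+1}/A$ and $a_{T+1}\le\exp(-\bar L)$. Therefore

$$|\bar y_i-\bar x|\le16\sigma\Lambda\exp(-\bar L)/K=16\eta/\bar L\le\eta .\qquad∎$$

### 4.3. The main estimate

**Theorem 4.7.** *There is an absolute constant $C$ with the following property. Suppose Assumption* 2.1 *holds and $\sum_i\epsilon_i\le10^{-5}\epsilon$. Let $\kappa:=R/r$ and $L:=\ln(mn\kappa+rG/\epsilon)$. Then a randomized method that makes at most*

$$C\Big(\kappa^2+m\min\big\{\kappa^2,(\kappa L\ln\kappa)^{2/3}\big\}\Big)$$

*oracle calls returns, with probability at least $0.9$, a point $\bar x$ with $f(\bar x)\le f_*+\epsilon$.*

*Proof.* By Lemma 2.2 we may replace $(r,\epsilon)$ by $10^{-5}(r,\epsilon)$, which changes the bound only by a constant factor. So it suffices to reach the accuracy $10^5\epsilon$ under Assumption 2.1.

We have $K=O((\kappa L\ln\kappa)^{2/3})$. If $K\ge\kappa^2$, use Lemma 2.4. Otherwise run Algorithm 3.3, and abandon it if it needs more than $Q:=10^6(mK+R^2/\rho^2)$ calls. Note that $Q\le20m(R/\rho)^3$.

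Call an iteration of Procedure 3.1 *bad* if $\max_\pm h_i(z_j\pm\xi_j)<\sup_{z_j+B_\eta}h_i$. By Lemma 2.3, its conditional probability of being bad is at most $3\sqrt n\exp(-\bar L)$. Hence a bad iteration occurs among the first $Q$ with probability at most $10^{-3}$.

By Markov's inequality, Proposition 4.4, and Lemma 4.5(iii), the untruncated algorithm has $Y>40000R^2$ with probability at most $0.05$, and it exceeds $Q$ calls with probability at most $0.04$.

Suppose none of these three events occurs. By Lemma 4.5, the algorithm returns $\bar x$. Fix $i$. The point $\bar y_i$ is a convex combination of the points $z_j$ visited by the runs of $i$ in Step 3 of the averaging epochs, with weights $\theta_ka_k\alpha_j/A$. So $\bar x$ is the same combination of the points $z_j+(\bar x-\bar y_i)$. By Lemma 4.6 these lie in $z_j+B_\eta$, where $h_i\le\hat H_j$ whenever $\alpha_j>0$. Convexity gives $h_i(\bar x)\le\sum_k\theta_ka_kH_i^k/A$.

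Since $\bar\nu_k=\sigma^2/\epsilon$ in averaging epochs,

$$f(\bar x)-f_*=\sum_ih_i(\bar x)\le\frac{\epsilon Y}{\sigma^2A}\le\frac{2\epsilon Y}{R^2}\le10^5\epsilon .\qquad∎$$

The first corollary expresses the estimate through regularity at a solution.

**Corollary 4.8.** *Let $x_*\in x^1+B_R$ be a minimizer satisfying Assumption* 2.1(ii), *and let $\sum_i\epsilon_i\le10^{-5}\epsilon$. Suppose that, for known $r_0,M>0$ and $p\ge1$,*

$$\sum_i\sup_{|y|\le s}\big[f_i(x_*+y)+f_i(x_*-y)-2f_i(x_*)\big]\le2Ms^p\qquad(0<s\le r_0).$$

*Then Theorem* 4.7 *holds with $\kappa=\max\{2,R/r_0,R(M/\epsilon)^{1/p}\}$.*

*Proof.* Take $x^\circ=x_*$ and $r=R/\kappa$. ∎

For suitable $r_0$ and $M$, the case $p=1$ covers all summands that are finite near $x_*$, and $p=2$ covers those that are twice differentiable at $x_*$. Up to logarithms and problem constants, the bounds are $\epsilon^{-2}+m\epsilon^{-2/3}$ and $\epsilon^{-1}+m\epsilon^{-1/3}$, respectively.

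The second corollary requires only Shor's condition on the sum in place of (1.3).

**Corollary 4.9.** *If* (1.3) *is replaced by* (1.2) *in the hypotheses of Theorem* 4.7, *its conclusion holds with*

$$O\big(n\kappa^2+mn^{1/3}(\kappa L\ln(n\kappa))^{2/3}\big)\ \text{ calls}.$$

*Proof.* Let $s:=r/(2\sqrt n)$, and let $\xi$ be uniform on the sphere of radius $r$. By Lemma 2.3 and $h_i\ge0$,

$$\sum_i\sup_{x^\circ+B_s}h_i\le2\sum_i\mathbb E\big[h_i(x^\circ+\xi)+h_i(x^\circ-\xi)\big]\le4\epsilon .$$

So (1.3) holds for $(s,4\epsilon)$. By Lemma 2.2, Theorem 4.7 applies with the radius $s/4$. ∎

*Remark* 4.10.

(i) The incremental estimates of [Kiw04, Thm. 9.13] depend polynomially on subgradient bounds along the run. Those of [Gri19] require a global growth bound. Stochastic proximal methods are stable under fast growth [AsD19], but they require solving subproblems, and their estimates depend polynomially on the subgradient variance at a solution. The finite-sum results of [RFGS26] assume global $(L_0,L_1)$-smoothness. Theorem 4.7 has no global condition, and the slopes at the solution enter only through a logarithm. The point $\bar x$ satisfies all constraints exactly whenever the method succeeds.

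(ii) The closest earlier bounds concern the maximum of $m$ globally Lipschitz functions, with function values available. There the complexity is $m\epsilon^{-2/3}+\epsilon^{-2}$ up to logarithms [CJJS21, ACJJS21]. Those methods use ball-oracle acceleration and the stability of softmax weights on small balls, which rests on Lipschitz continuity. Algorithm 3.3 uses neither.

(iii) For globally Lipschitz or globally smooth summands, a better dependence on $m$ is possible [WoS16], in terms of the global constants.

(iv) By (4.4) and Proposition 4.4, action $0$ is taken $O(\kappa^2)$ times in expectation. Thus the expected number of vector operations has the same order as the bound on calls. The storage is $O(mn)$. With the present constants, the result is a complexity estimate and not a practical prescription.

## 5. Lower bounds

In this section $x^1=0$, $\kappa\ge10^6$, $n\ge m^2\kappa^{12}$, and $\zeta:=rn^{-1/4}$. The summands are finite-valued. Their oracles return the exact value and the subgradient of least norm.

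Let $1\le T\le10^{-4}\kappa^2$ be an integer. Let $p_1,\dots,p_T$ be a uniformly random orthonormal system, and write $x_{[s]}:=\langle p_s,x\rangle$, with $x_{[T+1]}:=0$. A *chain* consists of *links* $\varphi_1,\dots,\varphi_{T+1}$, where $\varphi_s$ is a fixed function of $x_{[1]},\dots,x_{[s]}$, such that

- (a) $\sum_s|\varphi_s(x)|\le A(|x|+R)$ for a constant $A\ge\epsilon/R$;
- (b) if $|x_{[s]}|\le\zeta$ for all $s\ge t$, then all $\varphi_s$ with $s>t$ vanish near $x$.

Draw independent uniform labels $i_s\in\{1,\dots,m\}$ and set

$$f_i(x):=\max\Big\{\sum_{s:\,i_s=i}\varphi_s(x),\ 8A(|x|-2R)\Big\}.\tag{5.1}$$

We use only chains for which these sums, and their truncations to $s<t$, are convex. By (a), the second term in (5.1) is inactive on $B_R$. For $|x|>3R$ it is the only active term, and $f(x)>f_*+\epsilon$ there.

**Lemma 5.1.** *Suppose $f(x)>f_*+\epsilon$ whenever $|x_{[T]}|\le\zeta$. Then a method that makes at most $mT/40$ calls returns an $\epsilon$-optimal point of the random problem* (5.1) *with probability at most $1/5$.*

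*Proof.* By conditioning on its random choices, we may assume the method is deterministic. Run it against a simulated oracle with a counter $t$, initially $1$. On a call $(i,x)$, the counter is increased by one if $t\le T$ and $i=i_t$. The call is then answered for the function (5.1) built from the links $s<t$ only.

Once the counter reaches $t$, the sequence of calls up to the first one with $i=i_t$ follows a course that does not depend on $i_t$. So the counter leaves the value $t$ within $m/20$ calls with probability at most $1/20$. To exceed $T$ within $mT/40$ calls, it must do so for at least $T/2$ values. By Markov's inequality this has probability at most $1/10$.

Fix $s\le T$. The points queried or returned while the counter is at most $s$ are determined by the labels and $p_1,\dots,p_{s-1}$. Given these, $p_s$ is uniform on the unit sphere of a subspace of dimension at least $n/2$. Hence each such point $x\in B_{3R}$ has $|x_{[s]}|>\zeta$ with probability at most $18R^2/(n\zeta^2)$. There are at most $2mT$ points and $T$ values of $s$, so the total probability is at most $36mT^2\kappa^2/\sqrt n<1/10$.

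Suppose neither event occurs, and consider a call $(i,x)$ made when the counter equals $t$. If $|x|>3R$, no link affects the answer. Otherwise the links $s>t$ vanish near $x$ by (b). Link $t$ belongs to $f_i$ only if $i=i_t$, in which case the simulation includes it. Thus all simulated answers are the true ones. The returned point has $|x|>3R$ or $|x_{[T]}|\le\zeta$, so it is not $\epsilon$-optimal. ∎

**Theorem 5.2.** *There is an absolute constant $c>0$ with the following property. Let $\kappa:=R/r\ge10^6$, $n\ge m^2\kappa^{12}$, $\epsilon>0$, $G\ge0$, and $L:=\ln(mn\kappa+rG/\epsilon)$. Suppose a randomized method finds an $\epsilon$-optimal point with probability at least $1/2$ for every problem that satisfies Assumption* 2.1. *Then in the worst case it makes at least*

$$c\Big(\kappa^2+m\min\big\{\kappa^2,(\kappa L)^{2/3}\big\}\Big)$$

*calls. This holds even for finite-valued summands with exact values and subgradients.*

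*Proof.* We use three chains, all of which satisfy (a) for large $A$. In each, $x^\circ\in B_{R/2}$ minimizes $f$ and all summands are affine on $x^\circ+B_r$. Hence (1.3) holds, and we may take $x_*=x^\circ$ and $u_i^*=\nabla f_i(x^\circ)$.

*The term $\kappa^2$.* Let all summands but one vanish, and use Lemma 5.1 with $m=1$ and $T:=\lfloor10^{-4}\kappa^2\rfloor$. Let $\psi_s:=10r-x_{[s]}-3s\zeta$, and define the links by

$$\varphi_1+\dots+\varphi_t=(\epsilon/r)\max\{0,\psi_1,\dots,\psi_t\}\quad(t\le T),\qquad\varphi_{T+1}:=0 .$$

Under the hypothesis of (b), $\psi_s<\psi_t$ for $s>t$, so (b) holds. The function $f$ is nonnegative and vanishes on $x^\circ+B_r$ for $x^\circ:=20r\sum_sp_s$. If $|x_{[T]}|\le\zeta$, then $\psi_T\ge9r$ and $f(x)\ge9\epsilon$. Thus more than $T/40$ calls are needed.

For the second term, given $L_0\ge1$, let

$$T:=\big\lfloor10^{-4}\min\{\kappa^2,(\kappa L_0)^{2/3}\}\big\rfloor,\qquad\alpha:=\min\Big\{\frac12,\frac{L_0}{2T}\Big\},\qquad x^\circ:=\frac{20r}\alpha\sum_sp_s.$$

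Then $T\ge1$ and $|x^\circ|^2=1600r^2\max\{T,T^3/L_0^2\}\le R^2/4$. We distinguish two cases.

*The case $rG/\epsilon<n$.* Take $L_0:=\frac14\ln n$, so that $\zeta=r\exp(-L_0)$. Let

$$\psi_1:=10r/\alpha-x_{[1]},\qquad\psi_s:=(1-\alpha)x_{[s-1]}-x_{[s]}-3\zeta\quad(2\le s\le T),$$

and set $\varphi_s:=(\epsilon/\zeta)(\psi_s)_+$ and $\varphi_{T+1}:=0$. Property (b) is clear. Since $\psi_s(x^\circ)\le-20r$ and $|\nabla\psi_s|\le2$, all summands vanish on $x^\circ+B_r$. Hence $f_*=0$ and $u_i^*=0$.

If $f(x)\le\epsilon$, then $\psi_s(x)\le\zeta$ for all $s$. Therefore

$$x_{[T]}\ge\frac{10r(1-\alpha)^T-4\zeta}\alpha\ge\frac{10r\exp(-L_0)-4\zeta}\alpha>\zeta .$$

*The case $rG/\epsilon\ge n$.* Take $L_0:=\ln(rG/\epsilon)$ and $N_s:=(1+\alpha)^{T+1-s}\epsilon/\zeta$. Let $\varphi_1:=-N_1x_{[1]}$ and

$$\psi_s:=(1+\alpha)x_{[s-1]}-x_{[s]}-3\zeta,\qquad\varphi_s:=N_s(\psi_s)_+\qquad(2\le s\le T+1).$$

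Again (b) is clear. The function $\varphi_1+\sum_{s\ge2}N_s\psi_s$ telescopes to a constant. Hence

$$\sum_s\varphi_s=\text{const}+\sum_{s\ge2}N_s(-\psi_s)_+ .$$

Since $\psi_s(x^\circ)\ge17r$ and $|\nabla\psi_s|\le2$, all $\psi_s$ are positive on $x^\circ+B_r$. So the summands are affine there, and $x^\circ$ is optimal. The multipliers satisfy

$$\sum_i|u_i^*|\le2(T+1)N_1\le2(T+1)n^{1/4}\exp(L_0/2)\,\epsilon/r\le G,$$

because $2(T+1)n^{1/4}\le\sqrt n\le\exp(L_0/2)$. If $|x_{[T]}|\le\zeta$, then $-\psi_{T+1}(x)\ge\frac32\zeta$, so $f(x)\ge f_*+\frac32\epsilon$.

In both cases Lemma 5.1 shows that more than $mT/40$ calls are needed, and $L\le12L_0$. Combining this with the first bound completes the proof. ∎

*Remark* 5.3.

(i) The first chain is the classical one of [NeY83]. Random rotations and randomly labeled links are used as in [WoS16, CJJS21]. The other two chains account for $L$. In the second, the coordinates forced by the constraints decay geometrically, and high dimension keeps them detectable only link by link. In the third, the multipliers decay geometrically.

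(ii) For $L\ge\kappa^2$, Theorem 5.2 gives $\Omega(m\kappa^2)$ calls, so Shor's nonincremental method is optimal in order. This occurs for $G=0$ when $n$ is large enough, and for any fixed $n\ge m^2\kappa^{12}$ when $G$ is large enough.

(iii) In the range of Theorem 5.2, the two bounds differ by at most $O((\ln\kappa)^{2/3})$, uniformly in $m$, $n$, and $G$. We do not know whether this factor can be removed. We claim no optimality in low dimensions, where cutting plane methods may be faster.
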